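# Orthogonal blocking and the strength threshold for mixed-level factorial designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a full factorial design $\mathcal D$ with $m$ factors, each having at most $s$ levels, and a hierarchical model with $d$ parameters. We prove that $\mathcal D$ splits into $b$ equal blocks orthogonal to the model under two conditions. First, for each prime $p\mid b$, every interaction in the model omits at least $\gamma m$ factors whose number of levels is divisible by $p$. Second, $b^{C/\gamma^2}\le \#\mathcal D/d$, where $C$ depends only on $s$. For any fixed proportions of factors with given numbers of levels, this yields the exact threshold of relative strength below which the design splits into exponentially many unreplicated orthogonal arrays. Above it, every orthogonal array has at least a constant times $\#\mathcal D$ runs. Regular fractions have the same threshold if, and only if, all the numbers of levels are powers of one prime.

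## 1. Introduction

Finite groups and fields are the classical tools for arranging a factorial experiment in blocks without confounding the effects of interest, see Bose (1947). Suppose that all the factors have the same prime power number $q$ of levels, and that the model has $d$ parameters. The argument of Varshamov (1957) then splits the full design $\mathcal D$ into $b=q^k$ blocks orthogonal to the model whenever $b\le\#\mathcal D/d$.

The corresponding problem for mixed levels goes back to Yates (1937) and Nair and Rao (1948). Constructions based on Abelian groups were developed by Dean and John (1975), Bailey (1985) and Kobilinsky, Monod and Bailey (2017), among others. Pistone and Rogantin (2008) coded the levels by roots of unity, expressed projectivity and strength through the indicator polynomial, and characterized regular fractions for arbitrary numbers of levels. A regular fraction splits along the Sylow subgroups of its defining group. Each prime therefore has to avoid confounding by itself, and one may ask how much is lost in this way.

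Non-regular orthogonal arrays of large index exist for any number of levels, see Ray-Chaudhuri and Singhi (1988). Kuperberg, Lovett and Peled (2017), and constructively Harvey and Sahami (2024), obtained arrays with $m$ factors, $s$ levels, strength $t$ and at most $(csm/t)^{ct}$ runs. The constant $c$ is large, so these bounds improve on the full design only when $t/m$ is small. Partitions into orthogonal arrays are studied as large sets or resilient functions, see Stinson (1993) and Chen, Niu and Shi (2023). In the opposite direction, Friedman (1992) and Bierbrauer (1995) showed that an array of very high strength cannot be much smaller than the full design. Krotov, Özbudak and Potapov (2025) extended that bound to mixed levels.

Here we construct indicator functions in which the different primes work together. Theorem 1 extends Varshamov's condition to all hierarchical models with boundedly many levels per factor. It requires a margin in the divisibility conditions, and it replaces $b$ by a power of $b$ that depends on this margin and on the bound on the levels.

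This is enough to find the threshold for orthogonal arrays. Let the numbers of levels range over a fixed finite set, let a proportion $\rho_n>0$ of the factors have $n$ levels, and let $m\to\infty$. Put
$$
\theta^*=\min\Big\{\sum_n\rho_n\Big(1-\frac1n\Big),\ \max_{p\text{ prime}}\ \sum_{n:\,p\mid n}\rho_n\Big\}.
$$
For $\theta<\theta^*$, the design splits into exponentially many unreplicated arrays of strength $\lfloor\theta m\rfloor$. For $\theta>\theta^*$, no array of that strength saves more than a constant factor. The threshold for regular fractions is strictly smaller as soon as two different primes divide $\#\mathcal D$. For six-level factors the two values are $5/6$ and $2/3$.

Sections 2 and 3 fix the coding and the definitions. The blocking theorem is proved in Section 4. Section 5 contains the threshold and the behaviour near it, and Section 6 the comparison with regular fractions. Examples are given in Section 7, and the standard facts we use are listed in the Appendix. Our results are existence statements with large constants. They do not give the exact exponential rate below the threshold, and they do not cover $\theta=\theta^*$.

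## 2. Coding of factor levels

There are $m$ qualitative factors, and factor $i$ has $n_i$ levels, $2\le n_i\le s$. We represent factor $i$ by pseudo-factors with prime numbers of levels, one for each prime in the factorization of $n_i$, counted with multiplicity. A pseudo-factor with $p$ levels is coded by the group $\Omega_p$ of the $p$-th roots of unity.

We use the following notation.

- $\mathcal D$ is the full factorial design, a multiplicative group with $\#\mathcal D=\prod_i n_i$ points. A *response* is a complex function on $\mathcal D$, and $E$ denotes its mean.
- $L=\bigoplus_pL_p$ is the group of exponents. Here $p$ runs over the primes dividing $\#\mathcal D$, and $L_p$ is the $\mathbb Z_p$-vector space of the exponents of the $p$-level pseudo-factors.
- $X^\alpha$, $\alpha\in L$, are the monomial *terms*. They form an orthonormal basis of the responses.
- $\operatorname{supp}\alpha$ is the set of the original factors that have a pseudo-factor with non-zero exponent in $\alpha$. Its size is the *order* of $\alpha$.
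- $m_p$ is the number of factors with $p\mid n_i$, and $\mu=\sum_i(1-1/n_i)$.

If $\alpha$ is uniformly distributed on $L$, the events $i\in\operatorname{supp}\alpha$ are independent, with probabilities $1-1/n_i$. Thus $\mu$ is the mean order of a term.

For a subgroup $Y$ of $L$, let $\mathcal C(Y)$ be the span of the terms $X^\alpha$, $\alpha\in Y$. It consists of all the responses that are constant on the cosets of $\{\zeta\in\mathcal D:X^\alpha(\zeta)=1\text{ for all }\alpha\in Y\}$. Hence an arbitrary function of responses in $\mathcal C(Y)$ is again in $\mathcal C(Y)$.

## 3. Models and blocks

A fraction is described by its counting function $R$, which gives the number of replicates of each point. It *projects factorially* onto a set $T$ of factors if all the level combinations of these factors occur equally often.

**Definition 1.** A *hierarchical model* is a non-empty family $\mathcal H$ of sets of factors that is closed under taking subsets.

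1. $X^\alpha$ is a *model term* if $\operatorname{supp}\alpha\in\mathcal H$. The number of model terms, including the constant, is $d=\sum_{T\in\mathcal H}\prod_{i\in T}(n_i-1)$.
2. A response is *residual* if its expansion contains no model term.
3. An *orthogonal blocking* is a partition of $\mathcal D$ into blocks of equal size, each of which projects factorially onto every $T\in\mathcal H$.
4. For $0<\gamma\le1$, a prime $p$ has *margin* $\gamma$ if every $T\in\mathcal H$ omits at least $\gamma m$ of the factors with $p\mid n_i$.

Some condition like the last one is needed. If a set $T\in\mathcal H$ contains all the factors with $p\mid n_i$, the block size is a multiple of the whole $p$-part of $\#\mathcal D$. In that case $p$ cannot divide the number of blocks.

**Proposition 1.**

1. *A fraction projects factorially onto every $T\in\mathcal H$ if, and only if, $R-E(R)$ is residual. A partition with indicator functions $F_1,\dots,F_b$ is therefore an orthogonal blocking if, and only if, every $F_j-1/b$ is residual.*
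2. *If $w\in\mathcal C(L_p)$ is residual and $f$ does not depend on the $p$-level pseudo-factors, then $wf$ is residual.*

*Proof.* Item 1 follows from Proposition 4 of Pistone and Rogantin (2008), applied to the pseudo-factors. Indeed, averaging over the factors outside $T$ keeps exactly the terms supported in $T$.

For Item 2, each term of $wf$ has exponent $\alpha+\alpha'$, where $\alpha\in L_p$, $\operatorname{supp}\alpha\notin\mathcal H$ and $\alpha'\in\bigoplus_{q\ne p}L_q$. Its support contains $\operatorname{supp}\alpha$, so it is not in $\mathcal H$. ∎

## 4. Blocking of a mixed-level design

**Theorem 1.** *For each $s\ge2$ there is a constant $C=C(s)$ with the following property. Let all the factors have at most $s$ levels, and let $\mathcal H$ be a hierarchical model with $d$ terms. Let $b\ge2$ be an integer, all of whose prime divisors have margin $\gamma$. If*
$$
b^{\,C/\gamma^2}\le\#\mathcal D/d,
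$$
*then there is an orthogonal blocking with $b$ blocks. If $b$ is a prime power, the condition $b^{\,C/\gamma}\le\#\mathcal D/d$ suffices.*

The plan is to choose a few random terms for each prime and to let the block of a point depend on their values. These values index a multi-way table, with one side for each prime. A highest-order interaction of this table corresponds to a uniformly distributed exponent in $L$, which is a model term with probability only $d/\#\mathcal D$.

We would thus like each block label to occur equally often in every line of the table. This is impossible when the sides are coprime. We shall instead make the unavoidable imbalance proportional to a response $w$ to which Proposition 1(2) applies.

### 4.1 A residual response congruent to one

**Proposition 2.** *Let $p$ have margin $\gamma$, and let $K=p^k$ with $1\le k\le\gamma m$. There are a subgroup $Y\subseteq L_p$ and an integer valued residual response $w\in\mathcal C(Y)$ such that*
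$$
w\equiv1\pmod K,\qquad |w|\le K^{6/\gamma},\qquad \#Y\le K^{3/\gamma}.
$$

*Proof.* Put $n=\min\{m_p,\lceil2k/\gamma\rceil\}$, so that $k\le n\le3k/\gamma$. Divide the $m_p$ factors with $p\mid n_i$ into $n$ non-empty groups whose sizes differ by at most one.

Each group has at most $\gamma m/k$ factors. This is clear if $n=m_p$. Otherwise a group has at most $2m_p/n\le\gamma m/k$ factors.

Choose one $p$-level pseudo-factor from each of these factors, and let $y_j$ be the product of the chosen pseudo-factors in group $j$. Let $Y$ be generated by the exponents of $y_1,\dots,y_n$. Then $\#Y=p^n\le K^{3/\gamma}$.

The response
$$
\chi_j=-(y_j+y_j^2+\dots+y_j^{p-1})
$$
equals $1-p$ where $y_j=1$, and equals $1$ elsewhere. Define
$$
w=\sum_{\substack{J\subseteq\{1,\dots,n\}\\ \#J<k}}\ \prod_{j\in J}(1-\chi_j)\prod_{j\notin J}\chi_j .
$$
The same sum over all $J$ equals $1$, and every omitted summand is divisible by $p^k$. Hence $w\equiv1\pmod K$. Moreover $|w|\le(2p-1)^n\le p^{2n}\le K^{6/\gamma}$.

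No $\chi_j$ has a constant term. Each term of $w$ therefore involves all the factors of at least $n-k+1$ groups. Its support omits fewer than $\gamma m$ of the factors with $p\mid n_i$, so it is not in $\mathcal H$. ∎

The integer function $(1-w)/K$ is a signed design, of the kind used by Ray-Chaudhuri and Singhi (1988). It may take large negative values. The next step turns it into a small imbalance in a table of symbols.

### 4.2 Tables with coprime sides

Let $e_1,\dots,e_K$ be the unit vectors of $\mathbb R^K$, and let $u_K=(1/K,\dots,1/K)$. A map between two sets of symbols is identified with the linear map that acts in the same way on the unit vectors.

A *line* of a product $\Sigma_0\times\dots\times\Sigma_r$ is obtained by fixing all the coordinates but one. A vector valued function on the product is a *pure interaction* if its sum over every line is zero.

**Proposition 3.** *Let $p_0,\dots,p_r$ be primes not exceeding $s$. Let $K\ge2$ be a power of $p_0$, and let $Z\ge\max\{K,s\}$ be an integer. There are*

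- *a product $\Sigma=\Sigma_0\times\dots\times\Sigma_r$, where each $\#\Sigma_j>1$ is a power of $p_j$ and $\#\Sigma\le Z^{2\cdot7^r-1}$, and*
- *a real function $\psi$ on $\Sigma$ that does not depend on the coordinate $\sigma_0$,*

*with the following property. For every $g\in\mathbb Z^K$ with coordinate sum $1$ and $\|g-u_K\|_\infty\le Z$, there is a map $f_g:\Sigma\to\{1,\dots,K\}$ such that*
$$
e_{f_g(\sigma)}=u_K+\psi(\sigma)\,(g-u_K)+I_g(\sigma),\tag{1}
$$
*where $I_g$ is a pure interaction.*

It is essential that $\psi$ depends neither on $\sigma_0$ nor on $g$. The proof recovers a table from its symbol counts by König's theorem, as Hilton (1980) did for Latin squares.

*Proof.* We use induction on $r$. For $r=0$, take $\Sigma_0=\{1,\dots,K\}$ and $\psi=0$, and let $f_g$ be the identity.

Let $r\ge1$, and write $u=u_K$ and $h=g-u$. Let $B=\#\Sigma_r$ be the least power of $p_r$ that is at least $2Z^3$. Then $B\le2sZ^3\le Z^5$. Choose $\beta\in\{1,\dots,K\}$ with $\beta\equiv B\pmod K$. The vector
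$$
\nu=Bu+\beta h=(B-\beta)u+\beta g
$$
has integer entries, with sum $B$.

*Step 1: tables in which all the rows have the same counts.* Let $n\ge2Z^3$ be an integer. Since $n\beta\equiv nB\pmod K$, we can choose integers $a_n(\tau)$, $\tau\in\Sigma_r$, such that
$$
a_n(\tau)\equiv n\pmod K,\qquad\sum_\tau a_n(\tau)=n\beta,\qquad|a_n(\tau)-n\beta/B|\le K .
$$
To do so, write $a_n(\tau)=n+Kz_\tau$ and distribute the integer $n(\beta-B)/K$ as evenly as possible among the $z_\tau$. This choice does not involve $g$. We have $|a_n(\tau)|\le nK/B+K\le n/Z^2$.

The vector
$$
v(\tau)=nu+a_n(\tau)h=(n-a_n(\tau))u+a_n(\tau)g
$$
has integer entries with sum $n$. They are non-negative, since each is at least $n/K-n/Z$. Moreover $\sum_\tau v(\tau)=n\nu$, which shows that $\nu\ge0$.

Join each $\tau\in\Sigma_r$ to each symbol $j$ by $v(\tau)_j$ edges. Symbol $j$ has degree $n\nu_j$, and we split it into $\nu_j$ vertices of degree $n$. The result is an $n$-regular bipartite multigraph, which is a union of $n$ disjoint perfect matchings. Read each matching as a row. We obtain a table with $n$ rows and with columns indexed by $\Sigma_r$. Column $\tau$ has symbol counts $v(\tau)$, and every row has symbol counts $\nu$.

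*Step 2: stacking three tables.* Let $K'$ be the least power of $p_0$ that is at least $8Z^3$. Then $K'\le8sZ^3\le Z^7$. Stack three tables from Step 1, with
$$
2Z^3+1,\qquad2Z^3,\qquad K'-4Z^3-1
$$
rows. Column $\tau$ of the stacked table is a map $M_\tau:\{1,\dots,K'\}\to\{1,\dots,K\}$. Let $x\in\mathbb R^{K'}$ have coordinate sum $\xi$. The row counts give
$$
\sum_\tau M_\tau x=\xi\,\nu.\tag{2}
$$
If $x$ is constant on each of the three groups of rows, the column counts give
$$
M_\tau x=\xi\,u+\ell_x(\tau)\,h.\tag{3}
$$
Here $\ell_x(\tau)$ is a linear combination of the three numbers $a_n(\tau)$, with the three values of $x$ as coefficients. In particular it does not depend on $g$.

*Step 3: choosing the row.* Let $g'\in\mathbb Z^{K'}$ equal $1$, $-1$ and $0$ on the three groups of rows, respectively. Its coordinate sum is $1$, and $h'=g'-u_{K'}$ satisfies $\|h'\|_\infty\le2$.

Apply the induction hypothesis to $p_0,\dots,p_{r-1}$ and to $g'$, with $K'$ in place of both $K$ and $Z$. We obtain $\Sigma'=\Sigma_0\times\dots\times\Sigma_{r-1}$ and a map $f'$ on $\Sigma'$ with
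$$
e_{f'(\sigma')}=u_{K'}+\psi'(\sigma')h'+I'(\sigma').
$$
None of these objects depends on $g$. Comparing coordinate sums shows that each vector $I'(\sigma')$ has coordinate sum zero.

Define $f_g(\sigma',\tau)=M_\tau(f'(\sigma'))$. Applying (3) to $u_{K'}$ and to $h'$ gives
$$
e_{f_g(\sigma',\tau)}=u+\big[\ell_{u_{K'}}(\tau)+\psi'(\sigma')\,\ell_{h'}(\tau)\big]h+M_\tau I'(\sigma').
$$
We take the expression in brackets as $\psi$. It depends neither on $g$ nor on $\sigma_0$.

The last summand is a pure interaction. Its sums over the lines in the directions $0,\dots,r-1$ vanish because $M_\tau$ is linear. Its sums over $\tau$ vanish by (2). Finally,
$$
\#\Sigma\le Z^5\cdot Z^{7(2\cdot7^{r-1}-1)}\le Z^{2\cdot7^r-1}.\qquad∎
$$

### 4.3 Indicator functions of the blocks

*Proof of Theorem 1.* We take $C=18\cdot7^s(7+\log_2s)$. Fix a prime $p\mid b$. It divides $\#\mathcal D$, because it has positive margin. List all the primes dividing $\#\mathcal D$ as $p_0=p,p_1,\dots,p_r$, and note that $r<s$.

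If $b$ is a power of $p$, put $K=b$. Otherwise let $K$ be the least power of $p$ that is at least $b^{8/\gamma}$, so that $K\le b^{9/\gamma}$. In both cases $K\ge b$, and the hypothesis gives
$$
K^{C/(9\gamma)}\le\#\mathcal D/d.\tag{4}
$$
Since $\#\mathcal D\le s^m$, it follows that $\log_2K\le\gamma m$. Proposition 2 therefore applies to $K$ and to each prime power dividing $b$.

*Step 1: from $K$ symbols to $b$ labels.* For each prime $q\ne p$ dividing $b$, let $b_q$ be the largest power of $q$ dividing $b$. Let $Y_q$ and $w_q\equiv1\pmod{b_q}$ be given by Proposition 2. Choose an integer $0\le c_q<b$ with
$$
c_q\equiv K\pmod{b_q},\qquad c_q\equiv0\pmod{b/b_q}.
$$
Put
$$
\lambda=\frac1K\sum_{q\mid b,\ q\ne p}c_qw_q ,
$$
so that $\lambda=0$ if $b$ is a power of $p$. The response $\lambda$ is residual and does not depend on the $p$-level pseudo-factors. Since $\sum_qb_q^{6/\gamma}\le b^{6/\gamma}$, the choice of $K$ gives $|\lambda|\le1/b$.

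The integer $K\lambda(\zeta)$ is congruent to $K$ modulo every $b_q$ with $q\ne p$. Both numbers are also divisible by the $p$-part of $b$. Hence $K\lambda\equiv K\pmod b$. It follows that
$$
u_b+\lambda(\zeta)(e_1-u_b)=(1-\lambda(\zeta))u_b+\lambda(\zeta)e_1
$$
is a probability vector whose entries are multiples of $1/K$. We can therefore choose a map $Q_\zeta:\{1,\dots,K\}\to\{1,\dots,b\}$, depending only on the value $\lambda(\zeta)$, such that
$$
Q_\zeta u_K=u_b+\lambda(\zeta)(e_1-u_b).\tag{5}
$$

*Step 2: the table.* Let $Y_p$ and $w\equiv1\pmod K$ be given by Proposition 2. Put $Z=\lceil sK^{6/\gamma}\rceil$ and
$$
g(\zeta)=u_K+w(\zeta)(e_1-u_K)=(1-w(\zeta))u_K+w(\zeta)e_1.
$$
This is an integer vector with coordinate sum $1$, and $\|g(\zeta)-u_K\|_\infty\le Z$. Take $\Sigma$, $\psi$ and the maps $f_g$ from Proposition 3.

Let $Y$ be the sum of $Y_p$ and all the $Y_q$. Then $\#Y\le(Kb)^{3/\gamma}\le Z$. Since $Z\le K^{(7+\log_2s)/\gamma}$, inequality (4) gives
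$$
\#Y\cdot\#\Sigma\le Z^{2\cdot7^r}\le\#\mathcal D/d.\tag{6}
$$

*Step 3: random terms.* Identify $\Sigma_j$ with $\Omega_{p_j}^{k_j}$, where $\#\Sigma_j=p_j^{k_j}$. For $0\le j\le r$ and $1\le l\le k_j$, choose independent uniform exponents $\alpha_{jl}\in L_{p_j}$. They define a map
$$
S:\mathcal D\to\Sigma,\qquad S(\zeta)=\big(X^{\alpha_{jl}}(\zeta)\big)_{j,l}.
$$
We do not need $S$ to be onto. Assign to the point $\zeta$ the block label
$$
Q_\zeta\big(f_{g(\zeta)}(S(\zeta))\big).
$$
By (1) and (5), the vector $F=(F_1,\dots,F_b)$ of the indicator functions satisfies
$$
F(\zeta)-u_b=\lambda(\zeta)(e_1-u_b)+w(\zeta)\,\psi(S(\zeta))\,Q_\zeta(e_1-u_K)+Q_\zeta I_{g(\zeta)}(S(\zeta)).\tag{7}
$$

The components of the first summand are residual. Neither $\psi(S(\zeta))$ nor $Q_\zeta$ depends on the $p$-level pseudo-factors. Hence the components of the second summand are residual too, by Proposition 1(2).

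For the third summand, fix $\zeta$ and expand the pure interaction $\sigma\mapsto Q_\zeta I_{g(\zeta)}(\sigma)$ in the monomials $\sigma^z$ of $\Sigma$. Here $z=(z_0,\dots,z_r)$, with $z_j\in\mathbb Z_{p_j}^{k_j}$. Since all the line sums vanish, a monomial can occur only if $z_j\ne0$ for every $j$. The coefficients are functions of $\lambda(\zeta)$ and $w(\zeta)$, so their components belong to $\mathcal C(Y)$.

After substituting $\sigma=S(\zeta)$, the third summand therefore contains only terms with exponents
$$
\alpha+\sum_{j,l}z_{jl}\,\alpha_{jl},\qquad\alpha\in Y,\quad z_0\ne0,\ \dots,\ z_r\ne0.\tag{8}
$$
For fixed $z$ as in (8), the sums $\sum_lz_{jl}\alpha_{jl}$ are independent, and the $j$-th one is uniform on $L_{p_j}$. Each exponent in (8) is thus uniform on $L$, and it gives a model term with probability $d/\#\mathcal D$.

There are fewer than $\#Y\cdot\#\Sigma$ pairs $(\alpha,z)$. By (6), there is a choice of the $\alpha_{jl}$ for which none of them gives a model term. For this choice, all the components of (7) are residual. Proposition 1(1) completes the proof. ∎

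## 5. Orthogonal arrays

Let $\mathcal H$ now consist of the sets of at most $t$ factors, where $0\le t\le m$. An orthogonal blocking is then a partition of $\mathcal D$ into unreplicated orthogonal arrays of strength $t$ and of equal size. We call it a *blocking of strength $t$*.

**Corollary 1.** *Let all the factors have at most $s$ levels, and let $b\ge2$ and $\eta,\gamma>0$. Assume that $t\le\mu-\eta m$, and that $t\le m_p-\gamma m$ for every prime $p\mid b$. If*
$$
\log b\le2\eta^2\gamma^2m/C,
$$
*there is a blocking of strength $t$ with $b$ blocks. If $b$ is a prime power, $\gamma^2$ can be replaced by $\gamma$.*

*Proof.* Each prime divisor of $b$ has margin $\gamma$. The ratio $d/\#\mathcal D$ is the probability that a uniform exponent has order at most $t$. By Hoeffding's inequality it is at most $e^{-2\eta^2m}$, so Theorem 1 applies. ∎

The next proposition shows that both $\mu$ and the $m_p$ are real barriers. Item 1 is the usual divisibility condition. Item 2 is the mixed-level Bierbrauer–Friedman bound. Item 3 adapts the covering argument of Friedman and Tillich (2005) and Navon and Samorodnitsky (2009).

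**Proposition 4.** *Let an orthogonal array of strength $t$, possibly with replicates, have $N$ runs.*

1. *For each prime $p$, the $p$-part of $\#\mathcal D$ is at most $s^{\max\{m_p-t,0\}}$ times the $p$-part of $N$.*
2. *$N/\#\mathcal D\ge1-\mu/(t+1)$.*
3. *If $1\le k\le m$ is an integer and $t\ge\mu-\sqrt{k(m-k+1)}/s$, then $\#\mathcal D/N\le(t+1)\binom{m+1}{k}$.*

*Proof.* For Item 1, choose $\min\{t,m_p\}$ factors with $p\mid n_i$. The product of their numbers of levels divides $N$. Each remaining factor with $p\mid n_i$ contributes at most $s$ to the $p$-part of $\#\mathcal D$.

For the other items, let $E_i$ be the operator of averaging over factor $i$, and put $\Delta=\sum_i(\mathrm{Id}-E_i)$. It multiplies each term by its order. We can write $\Delta=\mu\,\mathrm{Id}-A$, where the entry $A(\zeta,\zeta')$ is $1/n_i$ if the two points differ exactly in factor $i$, and is zero otherwise.

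Let $U\subseteq\mathcal D$ be non-empty, and let $\kappa$ be the largest eigenvalue of the restriction of $A$ to $U$. Take a non-negative eigenvector $\varphi$ for $\kappa$ and extend it by zero. Then $A\varphi\ge\kappa\varphi$ on all of $\mathcal D$.

Let $G=R*\varphi$ be the convolution of $\varphi$ with the counting function. Then $G\ge0$, $AG\ge\kappa G$, and $G$ has no terms of orders $1,\dots,t$. Hence
$$
(\mu-\kappa)E(G^2)\ge E(G\,\Delta G)\ge(t+1)\big(E(G^2)-E(G)^2\big).
$$
The support of $G$ has at most $N\cdot\#U$ points. By the Cauchy–Schwarz inequality,
$$
\frac{N\cdot\#U}{\#\mathcal D}\ge\frac{E(G)^2}{E(G^2)}\ge1-\frac{\mu-\kappa}{t+1}.
$$
Taking $U$ to be a single point gives $\kappa=0$ and Item 2.

For Item 3, choose a low and a high level of each factor. Let $U$ consist of the points that use only these levels and have $k-1$ or $k$ high levels. Then $\#U=\binom{m+1}k$. The non-zero entries of $A$ on $U$ are at least $1/s$, and they form a bipartite graph with degrees $k$ and $m-k+1$. Thus $\kappa\ge\sqrt{k(m-k+1)}/s$, so $\mu-\kappa\le t$, and Item 3 follows. ∎

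From now on, the numbers of levels range over a fixed finite set, and $m\to\infty$. The proportion of factors with $n$ levels tends to $\rho_n>0$, and $t=\lfloor\theta m\rfloor$ for a fixed $0<\theta<1$. Put
$$
\theta_0=\sum_n\rho_n\Big(1-\frac1n\Big),\qquad\rho(p)=\sum_{n:\,p\mid n}\rho_n,\qquad\theta_1=\max_p\rho(p),\qquad\theta^*=\min\{\theta_0,\theta_1\}.
$$
Let $b_{\max}$ be the largest number of blocks in a blocking of strength $t$. Let $N_{\min}$ be the least run size of an orthogonal array of strength $t$, with replicates allowed. Clearly $b_{\max}\le\#\mathcal D/N_{\min}$.

**Theorem 2.** *The following statements hold for all large $m$. The constants $c>0$ depend only on $\theta$, on the numbers of levels and on their proportions.*

1. *If $\theta<\theta^*$, then $b_{\max}\ge e^{cm}$.*
2. *If $\theta>\theta^*$, then $N_{\min}\ge c\,\#\mathcal D$.*
3. *Let $\theta<\theta_0$ differ from every $\rho(p)$, and let $2\le b\le e^{cm}$. A blocking of strength $t$ with $b$ blocks exists if, and only if, $\rho(p)>\theta$ for every prime $p\mid b$.*
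4. *Let $\varepsilon=\theta^*-\theta>0$ be sufficiently small. There are constants $c_1,c_2>0$, independent of $\varepsilon$, such that*
$$
c_1\varepsilon^2m\le\log b_{\max}\le\log\frac{\#\mathcal D}{N_{\min}}\le c_2\,\varepsilon^2\log(1/\varepsilon)\,m\qquad\text{if }\theta_0<\theta_1,
$$
$$
c_1\varepsilon m\le\log b_{\max}\le\log\frac{\#\mathcal D}{N_{\min}}\le c_2\,\varepsilon m\qquad\text{if }\theta_1<\theta_0.
$$

*Proof.* We have $\mu/m\to\theta_0$ and $m_p/m\to\rho(p)$.

1. Choose $p$ with $\rho(p)=\theta_1$. Apply Corollary 1 with $\eta=(\theta_0-\theta)/2$, with $\gamma=(\theta_1-\theta)/2$, and with the largest power of $p$ that it allows. This gives
$$
\log b_{\max}\ge\frac{(\theta_0-\theta)^2(\theta_1-\theta)}{4C}\,m-\log s.\tag{9}
$$

2. If $\theta>\theta_0$, the lower bound in Proposition 4(2) tends to $1-\theta_0/\theta>0$. If $\theta>\theta_1$, then eventually $t\ge m_p$ for all $p$. Proposition 4(1) then shows that $\#\mathcal D$ divides $N_{\min}$.

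3. If $\rho(p)<\theta$, then $t\ge m_p$ for large $m$, and Proposition 4(1) shows that $p\nmid b$. For the converse, apply Corollary 1 with $\eta=(\theta_0-\theta)/2$ and with $\gamma$ equal to half the least positive value of $\rho(p)-\theta$.

4. Both lower bounds follow from (9). If $\theta_0<\theta_1$, then eventually $t\ge\mu-2\varepsilon m$. Proposition 4(3) applies with $k=\lceil8s^2\varepsilon^2m\rceil$, which is at most $m/2$ for small $\varepsilon$. The upper bound then follows from $\binom{m+1}k\le(e(m+1)/k)^k$. If $\theta_1<\theta_0$, then eventually $m_p-t\le2\varepsilon m$ for all $p$. The upper bound follows by multiplying the inequalities of Proposition 4(1) over the primes $p\le s$. ∎

*Remark.* The factor $\log(1/\varepsilon)$ in Item 4 is the same one that separates the Varshamov bound from the linear programming bound for binary codes of relative distance near $1/2$.

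## 6. Regular fractions

We call a fraction *regular* if it is a coset of a subgroup of $G_1\times\dots\times G_m$, for some Abelian group structures $G_i$ on the level sets. This covers the regular fractions of Pistone and Rogantin (2008) under all level permutations. It also covers those defined by Galois fields or by pseudo-factors.

Let $n_{(p)}$ denote the largest power of $p$ dividing $n$, and put
$$
\mu_p=\sum_i\Big(1-\frac1{(n_i)_{(p)}}\Big),\qquad\theta_{\rm reg}=\max_p\sum_n\rho_n\Big(1-\frac1{n_{(p)}}\Big).
$$
The first two items below are the arguments of Plotkin (1960) and Varshamov (1957), applied to one prime at a time.

**Proposition 5.**

1. *If $t+1>\max_p\mu_p$, a regular fraction of strength $t$ has at least $\#\mathcal D\prod_p\big(1-\mu_p/(t+1)\big)$ runs. In particular, for $\theta>\theta_{\rm reg}$ and large $m$, it has at least $c\,\#\mathcal D$ runs.*
2. *For $\theta<\theta_{\rm reg}$ and large $m$, there is a blocking of strength $t$ into at least $e^{cm}$ regular fractions.*
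3. *$\theta_{\rm reg}=\theta^*$ if all the numbers of levels are powers of one prime. Otherwise $\theta_{\rm reg}<\theta^*$.*

*Proof.*

1. Let $\mathcal L$ be the group of the characters that are constant on the fraction. These are exactly the characters that occur in its indicator function, and the fraction has $\#\mathcal D/\#\mathcal L$ runs. Strength $t$ implies that every non-trivial element of $\mathcal L$ involves at least $t+1$ factors.

   Let $\mathcal L_p$ be the Sylow $p$-subgroup of $\mathcal L$. The $i$-th component of a uniform element of $\mathcal L_p$ is uniform on a group of order at most $(n_i)_{(p)}$. Counting the factors involved gives
$$
\Big(1-\frac1{\#\mathcal L_p}\Big)(t+1)\le\mu_p.\tag{10}
$$
   The claim follows because $\#\mathcal L=\prod_p\#\mathcal L_p$.

2. Choose $p$ and $\eta>0$ such that eventually $t\le\mu_p-\eta m$. A uniform element of $L_p$ has order at most $t$ with probability at most $e^{-2\eta^2m}$. Take $k$ independent uniform elements, with $k$ maximal subject to $p^k\le e^{2\eta^2m}$. With positive probability, all their non-trivial linear combinations have order greater than $t$. The common level sets of the $k$ corresponding terms then form the required $p^k$ blocks.

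3. Let $p$ attain the maximum in $\theta_{\rm reg}$. Then $\theta_{\rm reg}<\rho(p)\le\theta_1$. Moreover $\theta_{\rm reg}\le\theta_0$, with equality exactly when $n_{(p)}=n$ for every $n$ that occurs. ∎

**Corollary 2.** *Let the proportions be fixed as above, and let at least two primes divide $\#\mathcal D$. For every $\theta$ in the non-empty interval $(\theta_{\rm reg},\theta^*)$ and all large $m$, the design splits into unreplicated orthogonal arrays of strength $\lfloor\theta m\rfloor$ that are exponentially smaller than every regular fraction of that strength.*

*Proof.* Combine Theorem 2(1) with Proposition 5. ∎

## 7. Examples

**Six-level factors.** For the $6^m$ design, $\theta_{\rm reg}=2/3$ and $\theta^*=5/6$. At strength $\lfloor3m/4\rfloor$, Proposition 5 shows that every regular fraction has at least $6^m/27$ runs. By Theorem 2(3), for large $m$ the design splits into $b$ arrays of that strength for every $b=2^i3^j\le e^{cm}$.

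**The $2^k3^{7k}$ design.** These are the proportions of the 18-run array studied by Pistone and Rogantin (2008). Here $m=8k$, $\mu=31k/6$, $m_2=k$ and $m_3=7k$. The threshold strength is $28k/6$ for regular fractions and $31k/6$ for general fractions. Between these two values the number of blocks must be a power of three. The two-level factors contribute nothing to the regular threshold, whereas each of them adds $1/2$ to the general one.

**The $2^a3^a$ design in four blocks.** By (10), regular blocks have strength less than $2a/3$. Divisibility allows strength at most $a-2$. Corollary 1, with $\eta=1/12$ and $\gamma m=a-t$, gives four blocks of strength $a-O(1)$. This is optimal up to an additive constant.

**The margin cannot be dropped.** Take $a\ge3$ two-level factors $X_1,\dots,X_a$ and $k$ three-level factors. Let the model consist of the sets of at most $a-2$ two-level factors. The divisibility conditions for four blocks hold, and $\#\mathcal D/d\ge3^k$.

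The projection of a block onto the two-level factors would have a counting function
$$
R=\frac{3^k}4+X_1\cdots X_a\Big(x_0+\sum_{i=1}^ax_iX_i\Big),
$$
with real coefficients $x_i$. Summing over factor $i$ shows that $3^k/2\pm2x_i$ is an integer, so $|x_i|\ge1/4$ for $i\ge1$. Assume that $|x_1|$ is the least of these values.

Choose the levels of $X_2,\dots,X_a$ so that $|x_0+\sum_{i\ge2}x_iX_i|\ge\sum_{i\ge2}|x_i|$. Then choose the level of $X_1$ so that this sum enters $R$ with a negative sign. At the resulting point,
$$
R\le\frac{3^k}4-\sum_{i\ge2}|x_i|+|x_1|\le\frac{3^k-a+2}4 .
$$
Hence four blocks are impossible when $a>3^k+2$, however large $k$ is. The exponent in Theorem 1 must therefore depend on $\gamma$.

## 8. Appendix: standard facts

1. *König (1916).* The edge set of an $n$-regular bipartite multigraph is a disjoint union of $n$ perfect matchings.
2. *Hoeffding (1963).* If a sum of $m$ independent $0$–$1$ random variables has mean $\mu$, then it is at most $\mu-\eta m$ with probability at most $e^{-2\eta^2m}$.
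3. *Perron–Frobenius.* The largest eigenvalue of a symmetric non-negative matrix has a non-negative eigenvector, and it does not decrease when the entries increase. For the adjacency matrix of a bipartite graph with constant degrees $d_1$ and $d_2$ on its two sides, it equals $\sqrt{d_1d_2}$.
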